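# Sharp Dimension Bounds for Matrix Spaces with Repeated Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Motivated by a density assumption in the analysis of Newton methods for inverse singular value problems, we ask how large a linear space of real $m\times n$ matrices ($m\ge n$) can be if it forces singular values to coincide. We prove that if every matrix in the space has at most $k$ distinct positive singular values, then the dimension is at most $km$. Thus, over the reals, Flanders' bound for spaces of rank at most $k$ remains true when multiplicities are ignored. For $k\ge2$, if $m>n$ or the space contains a matrix of rank $n$, equality occurs only for full real, complex and quaternionic matrix spaces. We also determine, for all $m\ge n\ge2$, the largest dimension of a space in which every matrix has a repeated singular value. It is $m(n-2)$ for $n\ge4$, and the formula for $n=3$ depends on $m$ modulo 4.

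**Keywords** Inverse singular value problem, multiple singular values, linear space of matrices, Flanders' theorem, directional derivative

**AMS subject classification.** 15A18, 15A03, 15A30, 65F18

## 1 Introduction

Methods for recovering a structured matrix from its singular values usually work with an affine family

$$A(\mathbf c):=A_0+\sum_{i=1}^{\ell}c_iA_i,\qquad \mathbf c\in\mathbb R^\ell, \tag{1}$$

of real $m\times n$ matrices, where $m\ge n$. The inverse singular value problem (ISVP), posed by Chu [2] with $\ell=n$, asks for a vector $\mathbf c$ at which $A(\mathbf c)$ has prescribed singular values. Ma and Bai [9] analyze a regularized Newton method for it under the assumption that

$$\mathcal D:=\{\mathbf c:\ A(\mathbf c)\text{ has } n \text{ distinct singular values}\}$$

is dense, and they remark that this is the usual situation.

The set $\mathcal D$ is either dense or empty [3, Theorem 3.8]. It is empty exactly when every matrix in the span of $A_0,\dots,A_\ell$ has a repeated singular value. Skew-symmetric matrices show that this can happen with many parameters and at full rank. We therefore study the following problem.

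**Problem:** *How large can a linear space of real $m\times n$ matrices be if each of its elements has a repeated singular value? How large can it be if each element has at most $k$ distinct positive singular values?*

We know of no earlier treatment of these questions in general. The closest result is Flanders' theorem [4]: a space of matrices of rank at most $k$ has dimension at most $km$. See [11] for its history and refinements, and Gow [5] for bounds in terms of the number of different ranks. Rank, however, counts singular values with multiplicity. A matrix with one positive singular value may have rank $n$. For $k=1$ our spaces have constant rank, and that case is accessible to the vector bundle methods used for such spaces [7].

The analogous question for eigenvalues was raised by Loewy and Radwan [8] and settled by Omladič and Šivic [10]. Applied to the symmetric dilations of our matrices, their bound exceeds $mn$ and gives no information. Distinctness of singular values for zero-nonzero patterns is studied in [1, 3].

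We prove that Flanders' bound $km$ holds with the rank replaced by the number of distinct positive singular values. For $k\ge2$ we classify the spaces attaining it, provided that $m>n$ or the space contains a matrix of rank $n$. We also show that the answer to the first question, with zero counted as a singular value, is

$$\delta(m,n):=\begin{cases}2\lfloor m/2\rfloor, & n=2,\\ m, & n=3,\ m\equiv0 \pmod 4,\\ m+2, & n=3,\ m\equiv1\pmod 4,\\ m+1, & n=3,\ m\equiv2,3\pmod 4,\\ m(n-2), & n\ge4.\end{cases} \tag{2}$$

Hence $\mathcal D$ is dense whenever $A_0,\dots,A_\ell$ span more than $\delta(m,n)$ dimensions, and no smaller number suffices. For $n\ge3$ this criterion concerns families with more than $n$ parameters, or the structure class from which the data of an ISVP are drawn. Dimension alone cannot guarantee density for a family with exactly $n\ge 3$ parameters.

Section 2 collects the tools we need. Section 3 proves the bound $km$, and Section 4 establishes (2). Section 5 treats equality in the bound $km$. The examples that show sharpness are in Section 6.

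## 2 Preliminaries

Let $\mathcal M^{m\times n}$, $m\ge n$, be the space of real $m\times n$ matrices. The singular values of $A$ are $\sigma_1(A)\ge\dots\ge\sigma_n(A)$, and $\nu(A)$ is the number of distinct positive ones. For a subspace $\mathcal L\subseteq\mathcal M^{m\times n}$ and $v\in\mathbb R^n$, put

$$\nu(\mathcal L):=\max_{A\in\mathcal L}\nu(A),\qquad \operatorname{rank}\mathcal L:=\max_{A\in\mathcal L}\operatorname{rank}A,$$

$$\mathcal Lv:=\{Av:A\in\mathcal L\},\qquad \mathcal L_v:=\{A\in\mathcal L:Av=0\}.$$

We call $A\in\mathcal L$ *regular* if $\nu(A)=\nu(\mathcal L)$. We call $\mathcal L$ *degenerate* if each of its elements has a repeated singular value. A matrix $C$ is *conformal* if $C^TC$ is a multiple of the identity. Orthogonal changes of basis in $\mathbb R^m$ and $\mathbb R^n$ will be made freely.

For a matrix $B$ of rank $\beta$, let the columns of $U_B$ and $V_B$ be orthonormal bases of $\ker B^T$ and $\ker B$. Define

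$$\pi_B(C):=U_B^TCV_B\in\mathcal M^{(m-\beta)\times(n-\beta)}.$$

The formula for the directional derivatives of the eigenvalues of a symmetric matrix [6], applied to $\left[\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right]$, gives the following.

**Lemma 2.1** *Let $A,C\in\mathcal M^{m\times n}$ and let $t\downarrow0$.*

(a) *Let $s>0$ be a singular value of $A$ of multiplicity $r$. Let $U,V$ have $r$ orthonormal columns, with $AV=sU$ and $A^TU=sV$. Then the singular values of $A+tC$ near $s$ are $s+t\mu_i+o(t)$, where $\mu_1,\dots,\mu_r$ are the eigenvalues of the symmetric part of $U^TCV$.*

(b) *If $\operatorname{rank}A=\beta$, then $\sigma_{\beta+i}(A+tC)=t\,\sigma_i(\pi_A(C))+o(t)$ for $1\le i\le n-\beta$.*

Let $B,C\in\mathcal L$. Counting the singular values of $B+tC$ with part (b), we obtain

$$\nu(B)+\nu(\pi_B(C))\le\nu(\mathcal L). \tag{3}$$

In the same way, $\pi_B(C)=0$ if $B$ has maximal rank. This is Flanders' lemma [4]:

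$$\operatorname{rank}B=\operatorname{rank}\mathcal L\quad\Longrightarrow\quad C\ker B\subseteq\operatorname{im}B,\quad C^T\ker B^T\subseteq\operatorname{im}B^T. \tag{4}$$

We also use two classical results.

**Lemma 2.2** (see [4] or [11, Theorems 4 and 6]) *Let $2\le\rho<n$, $\operatorname{rank}\mathcal L\le\rho$ and $\dim\mathcal L=\rho m$. Then either the elements of $\mathcal L$ vanish on a common subspace of dimension $n-\rho$, or $m=n$ and their transposes do.*

**Lemma 2.3** (Stiefel–Hopf, see [12, Chapter 12]) *If a space of conformal $N\times n$ matrices has dimension $h\ge1$, then $h\le N$ and $\binom Ni$ is even for $N-h<i<n$.*

Now let $\mathcal L\ne\{0\}$ and $\rho=\operatorname{rank}\mathcal L$. In the ring of real polynomials in $\lambda$ and $A\in\mathcal L$, factor

$$\det(\lambda I-A^TA)=\lambda^{n-\rho}\prod_{j=1}^Jp_j(\lambda,A)^{r_j}. \tag{5}$$

Here the $p_j$ are distinct irreducible polynomials, different from $\lambda$, and monic of degree $k_j$ in $\lambda$. Let $\tau_j(A)$ be the sum of the roots of $p_j(\cdot,A)$.

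**Lemma 2.4** (a) *We have $\sum_jk_j=\nu(\mathcal L)$ and $\sum_jr_jk_j=\rho$. The nonregular elements form the zero set of a nonzero polynomial on $\mathcal L$. If $A$ is regular, then it has rank $\rho$, and $\prod_jp_j(\cdot,A)$ has simple positive roots.*

(b) *Each $\tau_j$ is a nonzero positive semidefinite quadratic form on $\mathcal L$.*

**Proof:** By Gauss's lemma, the $p_j$ remain irreducible over the field of rational functions on $\mathcal L$. So the discriminant $\Delta(A)$ of $\lambda\prod_jp_j(\lambda,A)$ is a nonzero polynomial. All roots of (5) are real and nonnegative. Hence $\nu(A)\le\sum_jk_j$, with equality exactly when $\Delta(A)\ne0$. Together with a comparison of degrees in (5), this proves (a).

The left side of (5) is homogeneous when $\lambda$ is given weight two, and therefore so is each factor. Thus $\tau_j$ is a quadratic form. It is nonnegative everywhere and positive at regular elements. □

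In particular, the singular values of a regular element cannot split under a small perturbation within $\mathcal L$, because a splitting would increase $\nu$.

## 3 Spaces with few distinct singular values

We first count the linear conditions needed to keep one singular value fixed.

**Lemma 3.1** *Let $A\in\mathcal L$ be regular, let $k=\nu(\mathcal L)\ge1$, and let $s>0$ be a singular value of $A$ of multiplicity $r$. Let $u,v$ be unit vectors with $Av=su$ and $A^Tu=sv$, and put*

$$\mathcal L':=\{B\in\mathcal L:\ Bv=0,\ B^Tu=0\}.$$

(a) *The codimension of $\mathcal L'$ in $\mathcal L_v$ is at most $n-r$.*

(b) *Suppose that $s=\sigma_1(A)$, and choose bases in which $A=sI_r\oplus X$. Then every element of $\mathcal L'$ has the form $0\oplus B'$ with $B'\in\mathcal M^{(m-r)\times(n-r)}$, and*

$$\nu\big(\mathcal L'+\mathbb R(0\oplus X)\big)\le k-1.$$

**Proof:** Take $U,V$ as in Lemma 2.1(a), with first columns $u,v$. Since $s$ cannot split, the symmetric part of $U^TBV$ is scalar for every $B\in\mathcal L$. If $Bv=0$, the first column of $U^TBV$ vanishes. Then the scalar is zero, and the first row vanishes too. So $B^Tu$ is orthogonal to the columns of $V$, which proves (a).

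For (b), let $B\in\mathcal L'$. Then $s$ is a singular value of $A+tB$ for all $t$. As it cannot split, $\sigma_1(A+tB)=s$ for small $|t|$. For a unit vector $x\in\operatorname{im}V$ it follows that

$$2s^2+2t^2\|Bx\|^2=\|(A+tB)x\|^2+\|(A-tB)x\|^2\le2s^2.$$

Hence $BV=0$, and likewise $B^TU=0$. Thus $B=0\oplus B'$.

If $B$ is small, then $\sigma_1(X+B')<s$, so $\nu(X+B')=\nu(A+B)-1\le k-1$. The positive multiples of these matrices $0\oplus(X+B')$ fill an open subset of $\mathcal L'+\mathbb R(0\oplus X)$. That subset contains a regular element of this space by Lemma 2.4(a). □

Next we consider $\mathcal N_j:=\{B\in\mathcal L:\tau_j(B)=0\}$. By Lemma 2.4(b), this is the radical of $\tau_j$, so it is a subspace. All roots of $p_j$ vanish on it.

**Lemma 3.2** (a) *The codimension of $\mathcal N_j$ in $\mathcal L$ is at most $k_j(m+n-r_j)$.*

(b) *If $B\in\mathcal N_j$, $C\in\mathcal L$ and $\pi_B(C)=0$, then $C\in\mathcal N_j$.*

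**Proof:** Let $A$ be regular. For each root $s_i^2$ of $p_j(\cdot,A)$, choose a pair $u_i,v_i$ of singular vectors. By Lemma 3.1(a), the conditions $Bv_i=0$ and $B^Tu_i=0$, for $1\le i\le k_j$, define a subspace of codimension at most $k_j(m+n-r_j)$.

For $B$ in this subspace, each $s_i$ is a singular value of $A+tB$. The other factors in (5) do not vanish at $(s_i^2,A)$, so $s_i^2$ is a root of $p_j(\cdot,A+tB)$ for small $|t|$. Thus $\tau_j(A+tB)$ is constant, and its coefficient $\tau_j(B)$ of $t^2$ is zero. This proves (a).

In (b), the roots of $p_j(\cdot,B+tC)$ are nonnegative and have sum $t^2\tau_j(C)$, so they tend to zero with $t$. By Lemma 2.1(b) they are $o(t^2)$. Hence $\tau_j(C)=0$. □

We can now prove the main bound.

**Theorem 3.3** *Let $\mathcal L\subseteq\mathcal M^{m\times n}$, $m\ge n$, be a subspace with $\nu(\mathcal L)=k$. Then*

$$\dim\mathcal L\le km.$$

*If $k\ge1$ and equality holds, then $J=1$ in* (5).

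**Proof:** We use induction on $k$, for all sizes at once. The case $k=0$ is trivial.

*Case 1: $J\ge2$.* Choose $j$ with $2k_j\le k$. If $\mathcal N_j=\{0\}$, then Lemma 3.2(a) gives $\dim\mathcal L\le k_j(m+n-1)<km$.

Otherwise let $h=\nu(\mathcal N_j)$, so that $1\le h\le k-k_j$. Choose $B\in\mathcal N_j$ with $\nu(B)=h$, and let $\beta\ge1$ be its rank. By Lemma 3.2(b), the kernel of $\pi_B$ on $\mathcal L$ lies in $\mathcal N_j$. By (3), $\nu(\pi_B(\mathcal L))\le k-h$. The induction hypothesis applies to both spaces and yields

$$\dim\mathcal L\le\dim\mathcal N_j+\dim\pi_B(\mathcal L)\le hm+(k-h)(m-\beta)<km.$$

*Case 2: $J=1$.* Put $r=r_1$. Every rank in $\mathcal L$ is a multiple of $r$, and $\operatorname{rank}\mathcal L=kr$. Let $A$ be regular, and take $u,v,\mathcal L'$ as in Lemma 3.1 with $s=\sigma_1(A)$. There are two alternatives.

(i) *$\operatorname{rank}\mathcal L_v\le(k-1)r$.* Then $\mathcal L_v$ contains no regular element of $\mathcal L$, so $\nu(\mathcal L_v)\le k-1$. By induction,

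$$\dim\mathcal L=\dim\mathcal Lv+\dim\mathcal L_v\le m+(k-1)m. \tag{6}$$

(ii) *$\mathcal L_v$ contains a matrix $B$ of rank $kr$.* Then $\mathcal Lv\subseteq\operatorname{im}B$ by (4). Lemma 3.1(a) gives

$$\dim\mathcal L-\dim\mathcal L'\le kr+n-r. \tag{7}$$

By Lemma 3.1(b) and induction, $\dim\mathcal L'\le(k-1)(m-r)$. Therefore

$$\dim\mathcal L\le n+(k-1)m\le km. \tag{8}$$

This completes the induction. □

**Remark 3.4** *The alternative in Case 2 is familiar from the theory of spaces with restricted ranks; see, e.g.,* [5, Section 8]. *It suffices here because all multiplicities are equal. The excess $(k-1)r$ in* (7) *is then exactly offset by the smaller size of the matrices in $\mathcal L'$.*

## 4 The density threshold

By Lemma 2.4, a nonzero space $\mathcal L$ is degenerate exactly when $\operatorname{rank}\mathcal L\le n-2$ or some $r_j\ge2$. For $n\ge4$, Theorem 3.3 gives the bound in (2) unless $\nu(\mathcal L)=n-1$. That case needs a second-order argument.

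**Proposition 4.1** *Let $n\ge4$, and let $\mathcal L$ be degenerate with $\nu(\mathcal L)=n-1$. Then*

$$\dim\mathcal L\le m(n-2)-(n-4).$$

**Proof:** By Lemma 2.4(a), $\operatorname{rank}\mathcal L=n$ and the only repeated factor in (5) is $(\lambda-\tau(A))^2$, for a nonzero positive semidefinite quadratic form $\tau$. Let $\mathcal N$ be its radical and let $\beta=\operatorname{rank}\mathcal N\le n-2$. Choose $B\in\mathcal N$ of rank $\beta$. For $C\in\mathcal L$ and $t>0$, the number $t\sqrt{\tau(C)}$ occurs at least twice among the singular values of $B+tC$.

Suppose first that $\beta\le n-3$. By Lemma 3.2(b), $\tau$ induces a nonzero quadratic form $\bar\tau$ on $\pi_B(\mathcal L)$. By Lemma 2.1(b), $\sqrt{\bar\tau}$ is a repeated singular value throughout that space. So $\lambda-\bar\tau$ occurs with exponent at least two in the factorization (5) of $\pi_B(\mathcal L)$. Lemma 3.2(a) shows that the rank of $\bar\tau$, which is the codimension of $\mathcal N$, is at most $m+n-2\beta-2$. Since $\dim\mathcal N\le\beta m$ by Theorem 3.3,

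$$\dim\mathcal L\le\beta(m-2)+m+n-2\le m(n-2)-(n-4).$$

Now suppose that $\beta=n-2$. Take $A=B+tC_0$ with $\tau(C_0)>0$ and $t>0$ small. Then $s=\sqrt{\tau(A)}$ is positive and smaller than the other $n-2$ singular values of $A$. Choose bases so that

$$A=\begin{bmatrix}sI_2&0\\0&X\end{bmatrix},\qquad G:=X^TX-s^2I\ \text{ is positive definite},$$

and write each $C\in\mathcal L$ as

$$C=\begin{bmatrix}C_{11}&Y^T\\Z&C_{22}\end{bmatrix},\qquad Y=[y_1,y_2],\quad Z=[z_1,z_2].$$

The matrix $(A+tC)^T(A+tC)-\tau(A+tC)I$ has rank at most $n-2$. Its $(2,2)$ block is $G+O(t)$, and its $(2,1)$ block is $t(sY+X^TZ)+O(t^2)$. The Schur complement of the $(2,2)$ block therefore vanishes for small $|t|$. The coefficients of $t^2$ in its diagonal entries give

$$\|Ce_i\|^2-\tau(C)=w_i^TG^{-1}w_i,\qquad w_i:=sy_i+X^Tz_i,\quad i=1,2. \tag{9}$$

If $Ce_i=0$, then (9) forces $\tau(C)=0$ and $y_i=0$. Thus $\mathcal L_{e_1}\subseteq\mathcal N$. Also, $\mathcal L_{e_1}\cap\mathcal L_{e_2}$ consists of the matrices $0\oplus K$ with $K$ in some subspace $\mathcal K\subseteq\mathcal M^{(m-2)\times(n-2)}$. After interchanging the indices 1 and 2 if necessary, we have $\dim\mathcal Ne_2\le\dim\mathcal Ne_1$. Then

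$$\dim\mathcal L\le\dim\mathcal Le_1+\dim\mathcal Ne_1+\dim\mathcal K. \tag{10}$$

To estimate these three terms, define linear maps on $\mathcal L$ by

$$\eta(C):=G^{-1}w_1\in\mathbb R^{n-2},\qquad \xi(C):=z_1-X\eta(C)\in\mathbb R^{m-2}.$$

Put $a=\dim\xi(\mathcal L)$, $E=\xi(\ker\eta)$ and $b=\dim E$.

The vector $z_1$ is determined by $(\xi,\eta)$, and this pair of maps has rank at most $n-2+b$. Hence

$$\dim\mathcal Le_1\le n+b. \tag{11}$$

If $C\in\mathcal N$ and $\xi(C)=0$, then $z_1=X\eta$, and (9) becomes $\|C_{11}e_1\|^2+s^2\|\eta\|^2=0$. So $Ce_1=0$, and it follows that

$$\dim\mathcal Ne_1\le a. \tag{12}$$

Finally, let $K\in\mathcal K$. Since $0\oplus K\in\mathcal N$, the derivation of (9) remains valid with $X+\theta K$ in place of $X$, for small $|\theta|$. The left side of (9) does not depend on $\theta$. Differentiating the right side at $\theta=0$, with $i=1$, gives

$$0=2\eta^TK^Tz_1-2\eta^TK^TX\eta=2\,\xi(C)^TK\eta(C).$$

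If $\eta(C)=0$, the right side is zero for all small $\theta$. Then $K^Tz_1=0$, that is, $K^T\xi(C)=0$. So the orthogonal complement $\mathcal K^\perp$ for the trace inner product contains every $\xi(C)\eta(C)^T$, and every $xy^T$ with $x\in E$ and $y\in\mathbb R^{n-2}$.

If $a>b$, then $\eta\not\equiv0$, so the elements $C$ with $\eta(C)\ne0$ span $\mathcal L$. Among them we can choose $a-b$ whose images under $\xi$ are independent modulo $E$. In all cases, therefore,

$$\dim\mathcal K^\perp\ge b(n-2)+(a-b)\ge a+b, \tag{13}$$

where we used $n\ge4$. By (10)–(13),

$$\dim\mathcal L\le n+(m-2)(n-2)=m(n-2)-(n-4).\qquad □$$

For three columns we use a direct factorization.

**Proposition 4.2** *Every degenerate subspace $\mathcal L\subseteq\mathcal M^{m\times3}$ has dimension at most $\delta(m,3)$.*

**Proof:** By Lemma 2.3, a space of conformal $N\times3$ matrices, $N\ge2$, has dimension at most

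$$H(N):=\begin{cases}N,&N\equiv0\pmod4,\\N-1,&N\equiv1\pmod4,\\N-2,&N\equiv2,3\pmod4.\end{cases}$$

A repeated factor of the cubic (5) is linear in $\lambda$. So there is a positive semidefinite quadratic form $\tau$, possibly zero, such that $S(A):=A^TA-\tau(A)I$ has rank at most one on $\mathcal L$.

If $S\not\equiv0$, divide a nonzero column of $S$ by the greatest common divisor of its entries, and call the resulting homogeneous polynomial vector $w$. Then $S=fww^T$ for a rational function $f$. The products $fw_i^2$ are polynomials and the $w_i^2$ have no common factor, so $f$ is a polynomial, with $\deg f+2\deg w=2$. If $S\equiv0$, take $f=0$ and $w=e_3$. After scaling $w$, three cases remain.

*The vector $w$ is constant.* We may assume $w=e_3$. The columns of $A$ are then orthogonal, and the first two have equal length. So $A\mapsto A(e_1+e_3)$ is injective, and $\dim\mathcal L\le m$.

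*The vector $w$ is linear and $S=-ww^T$.* Appending the row $w(A)^T$ to $A$ gives a conformal matrix. So $\dim\mathcal L\le H(m+1)$.

*The vector $w$ is linear and $S=ww^T$.* If $\tau$ is definite, then $A\mapsto Ae_1$ is injective and $\dim\mathcal L\le m$. Otherwise choose $B\ne0$ with $\tau(B)=0$. Then $B=u\,w(B)^T$ for a unit vector $u$. Polarizing $S=ww^T$ gives

$$\big(A^Tu-w(A)\big)w(B)^T+w(B)\big(A^Tu-w(A)\big)^T=0\qquad\forall A\in\mathcal L.$$

Since $w(B)\ne0$, we get $A^Tu=w(A)$. Taking $u=e_m$, we see that the first $m-1$ rows of $A$ form a conformal matrix. So $\dim\mathcal L\le H(m-1)+3$.

The largest of $m$, $H(m+1)$ and $H(m-1)+3$ is $\delta(m,3)$. □

**Theorem 4.3** *For $m\ge n\ge2$, the largest dimension of a degenerate subspace of $\mathcal M^{m\times n}$ is $\delta(m,n)$. If $n\ge5$, a degenerate subspace of this dimension consists of all matrices that vanish on a fixed two-dimensional subspace or, when $m=n$, of the transposes of these matrices.*

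**Proof:** Examples 6.1 and 6.2 show that the values (2) are attained. Let $\mathcal L$ be degenerate. If $n=2$, its elements are conformal, so Lemma 2.3 gives $\dim\mathcal L\le m$, with equality only for even $m$. The case $n=3$ is Proposition 4.2.

For $n\ge4$ we have $\nu(\mathcal L)\le n-1$, and the bound follows from Theorem 3.3 and Proposition 4.1.

Let $n\ge5$ and $\dim\mathcal L=m(n-2)$. The same two results give $\nu(\mathcal L)=n-2$ and $J=1$. Then $r_1(n-2)\le n$ forces $r_1=1$. So $\operatorname{rank}\mathcal L=n-2$, and Lemma 2.2 applies. □

We now return to the family (1).

**Corollary 4.4** *Let $m\ge n\ge2$ and $\mathcal L=\operatorname{span}\{A_0,\dots,A_\ell\}$. For almost every $\mathbf c$, the matrix $A(\mathbf c)$ has at least $(\dim\mathcal L)/m$ distinct positive singular values. If $\dim\mathcal L>\delta(m,n)$, then $\mathcal D$ is open and dense, and its complement is a null set.*

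**Proof:** The nonregular elements of $\mathcal L$ form a cone, and this cone is the zero set of a nonzero polynomial $\Delta$. The scalar multiples of the matrices $A(\mathbf c)$ are dense in $\mathcal L$, so $\Delta(A(\mathbf c))\not\equiv0$. Thus $A(\mathbf c)$ is regular outside a proper algebraic set. Theorem 3.3 gives the first assertion.

If $\dim\mathcal L>\delta(m,n)$, then $\mathcal L$ is not degenerate, so its regular elements have $n$ distinct singular values. Finally, $\mathcal D$ is open by continuity. □

**Remark 4.5** *Let $\ell=n$, and let $g_j(\mathbf c)=\sum_{i\le j}(\sigma_i(A(\mathbf c))-\sigma_i^*)$ define the map $\mathbf g$ of* [9]. *Suppose that $\mathcal D$ is empty. Near any $\mathbf c$ with $A(\mathbf c)$ regular, the singular values are smooth and two of them coincide, so $\mathbf g'(\mathbf c)$ is singular. Such points are dense and $\mathbf g$ is Lipschitz. Hence the set $\partial_B\mathbf g(\mathbf c)$ of limiting Jacobians contains a singular matrix for every $\mathbf c$. The density assumption of* [9] *therefore follows from nonsingularity of all elements of $\partial_B\mathbf g$ at a solution.*

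## 5 The case of equality

For $r=1,2,4$, identify $\mathbb R$, $\mathbb C$ and $\mathbb H$, respectively, with their algebras of $r\times r$ left multiplication matrices. If $r\mid m$ and $kr\le n$, let $\mathcal F_{r,k}\subseteq\mathcal M^{m\times n}$ consist of all $(m/r)\times k$ block matrices with entries in this algebra, followed by $n-kr$ zero columns.

We first show that every space attaining the bound of Theorem 3.3 is closed under cubing.

**Proposition 5.1** *If $\nu(\mathcal L)=k$ and $\dim\mathcal L=km$, then $AA^TA\in\mathcal L$ for all $A\in\mathcal L$.*

**Proof:** The cases $k\le1$ are immediate. Let $k\ge2$ and use induction. By continuity we may assume that $A$ is regular. Since $J=1$, the notation of Case 2 in the proof of Theorem 3.3 applies. We claim that

$$\dim\mathcal L-\dim\mathcal L'\le m+(k-1)r. \tag{14}$$

In alternative (ii) this follows from (7). In alternative (i), equality in (6) gives $\dim\mathcal L_v=(k-1)m$, so $\dim\mathcal L'>(k-2)m$ by Lemma 3.1(a). Theorem 3.3 then provides $B\in\mathcal L'$ with $\nu(B)=k-1$. This $B$ is regular in $\mathcal L_v$, so it has maximal rank there. By (4), $C^Tu\in\operatorname{im}B^T$ for all $C\in\mathcal L_v$. As $\operatorname{rank}B\le(k-1)r$, we obtain (14).

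Thus $\dim\mathcal L'\ge(k-1)(m-r)$. By Lemma 3.1(b) and Theorem 3.3, the space $\mathcal L'+\mathbb R(0\oplus X)$ has at most this dimension. So $0\oplus X\in\mathcal L'$, and the induction hypothesis applies to $\mathcal L'$ as a space of $(m-r)\times(n-r)$ matrices. Hence

$$AA^TA=s^2\big(A-(0\oplus X)\big)+(0\oplus XX^TX)\in\mathcal L.\qquad □$$

**Theorem 5.2** *Let $\nu(\mathcal L)=k\ge2$ and $\dim\mathcal L=km$. Suppose that $m>n$ or $\operatorname{rank}\mathcal L=n$. Then $P^T\mathcal LQ=\mathcal F_{r,k}$ for some orthogonal matrices $P,Q$ and some $r\in\{1,2,4\}$.*

**Proof:** The argument is modeled on the Peirce decomposition of Jordan theory. We have $J=1$, and we put $r=r_1$ and $d=m-kr$.

*Step 1: block decomposition.* Write a regular element as $A=\sum_{i=1}^ks_iE_i$ with $s_1>\dots>s_k>0$, where the $E_i$ are described as follows. In suitable bases, the rows and columns split into blocks $1,\dots,k$ of size $r$, and a block $0$ with $d$ rows and $n-kr$ columns. The matrix $E_i$ has $I_r$ in block $(i,i)$ and zeros elsewhere. Repeated cubing of $A/s_1$ converges to $E_1$, so $E_1\in\mathcal L$. Subtracting and repeating shows that every $E_i\in\mathcal L$.

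Let $[F,Y,Z]_i$ denote the matrix with $F,Y,Z$ in blocks $(i,i),(i,0),(0,i)$ and zeros elsewhere. For distinct $i,j\ge1$, let $[S,R]_{ij}$ similarly have $S,R$ in blocks $(i,j),(j,i)$.

Differentiating the cubing map at $D=\sum t_iE_i$ shows that $\mathcal L$ is invariant under

$$B\mapsto DD^TB+DB^TD+BD^TD.$$

This operator is diagonalizable. It has eigenvalue $t_i^2\pm t_it_j+t_j^2$ on the matrices $[S,\pm S^T]_{ij}$, eigenvalues among $t_i^2$ and $3t_i^2$ on the matrices $[F,Y,Z]_i$, and eigenvalue zero on block $(0,0)$. That block vanishes on $\mathcal L$ by (4). Choosing the $t_i$ generically, we get

$$\mathcal L=\bigoplus_i\mathcal L_i\ \oplus\bigoplus_{i<j,\ \pm}\big\{[S,\pm S^T]_{ij}:S\in\mathcal S_{ij}^\pm\big\}. \tag{15}$$

Here $\mathcal L_i$ consists of the elements of $\mathcal L$ of the form $[F,Y,Z]_i$, and $\mathcal S^\pm_{ij}:=\{S:[S,\pm S^T]_{ij}\in\mathcal L\}$ for $i\ne j$.

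*Step 2: dimensions.* Adding large distinct multiples of the remaining $E_l$ shows that $\nu(\mathcal L_i)\le1$. So $\dim\mathcal L_i\le r+d$ by Theorem 3.3.

For the same reason, if $S\in\mathcal S_{ij}^\pm$, then $E_i\pm E_j+t[S,\pm S^T]_{ij}$ has at most two distinct positive singular values. For small $t>0$ its positive singular values are $1+t\sigma_l(S)$ and $1-t\sigma_l(S)$. So $S$ is conformal, and $\dim\mathcal S^\pm_{ij}\le r$. These bounds add up to $km$ in (15), so all are equalities.

Every unit vector $v$ in column block $i\ge1$ is a right singular vector for the largest singular value of some regular element $\sum t_lE_l$. Alternative (ii) in the proof of Theorem 3.3 cannot occur: it contradicts (8) if $m>n$, and it contradicts $Bv=0$ if $kr=n$. So (6) gives $\mathcal Lv=\mathbb R^m$. By (15),

$$B\mapsto Bv\ \text{ is a bijection from }\mathcal L_i\text{ onto the span of row blocks } i \text{ and } 0. \tag{16}$$

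*Step 3: the coefficient algebra.* By polarization, $\mathcal L$ is closed under $T(B_1,B_2,B_3):=\sum B_pB_q^TB_l$, where the sum runs over all permutations $(p,q,l)$ of $(1,2,3)$.

Rotating row block $j$ and column block $j$ by the same orthogonal matrix, we arrange that $I\in\mathcal S_{1j}^+$ for all $j\ge2$. For distinct $i,j\ge2$ we have $T([I,I]_{1i},[I,I]_{1j},E_1)=[I,I]_{ij}$. So $I\in\mathcal S_{ij}^+$ for all $i\ne j$. Block multiplication also gives

$$T\big([F,Y,Z]_i,[S,R]_{ij},E_j\big)=[FR^T,S^TF]_{ij}+[0,S^TY,ZR^T]_j. \tag{17}$$

When the arguments lie in $\mathcal L$, so do both summands, by (15).

Let $\mathbb F_i$ be the space of $(i,i)$ blocks of $\mathcal L_i$. It contains $I$, and its elements have scalar symmetric part by Lemma 2.1(a). By (16), $\mathbb F_ix=\mathbb R^r$ for every $x\ne0$.

For skew-symmetric $F\in\mathbb F_i$, equation (17) gives $F\mathcal S^\pm_{ij}\subseteq\mathcal S^\mp_{ij}$. In particular $F$ is conformal. So $F\mapsto Fx$ maps the skew-symmetric part of $\mathbb F_i$ bijectively onto $x^\perp$. That part therefore has a basis $F_1,\dots,F_{r-1}$ of anticommuting matrices with $F_p^2=-I$, and $r$ is even if $r>1$.

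The algebra generated by $I$ and the products $F_pF_q$ lies in $\mathcal S_{ij}^+$, so it is a division algebra. Its dimension is at least $r-1$. Frobenius' theorem gives $r-1\le4$, and hence $r\in\{1,2,4\}$.

If $r=4$, then $F_1F_2F_3$ is symmetric and orthogonal, and it commutes with $\mathbb F_i$. So it equals $\pm I$, and the division algebra is $\mathbb F_i\cong\mathbb H$. By dimension, $\mathcal S_{ij}^+=\mathbb F_i$. If $r=2$, conformality of $S$ and $I+S$ shows that each $S\in\mathcal S_{ij}^+$ has scalar symmetric part, so $\mathcal S^+_{ij}=\mathbb F_i\cong\mathbb C$. In both cases $\mathcal S_{ij}^-=F_1\mathcal S_{ij}^+=\mathbb F_i$. For $r=1$ all these spaces equal $\mathbb R$.

Since $\mathcal S_{ji}^+=(\mathcal S_{ij}^+)^T$, the $\mathbb F_i$ are a single algebra $\mathbb F$. Thus $[S,R]_{ij}\in\mathcal L$ for all $S,R\in\mathbb F$.

*Step 4: the remaining blocks.* Taking $(S,R)=(I,0)$ in (17) gives $[0,Y,0]_j\in\mathcal L$, so $Y=0$ by (16). Taking $S=0$ gives $[0,0,ZR^T]_j\in\mathcal L$ for all $R\in\mathbb F$. Since $i\ne j$ are arbitrary, there is one right $\mathbb F$-module $\mathcal Z$ of $d\times r$ matrices such that

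$$\mathcal L_i=\{[F,0,Z]_i:F\in\mathbb F,\ Z\in\mathcal Z\}\quad\text{for all }i,\qquad\dim\mathcal Z=d.$$

Each $Z\in\mathcal Z$ is conformal, because $\nu([I,0,Z]_i)=1$. As $\mathbb F$ is closed under transposition, $\mathcal Z$ is an orthogonal sum, for the trace inner product, of $d/r$ submodules $Z_l\mathbb F$ with $Z_l^TZ_l=I$.

Let $W=Z_l^TZ_{l'}$ with $l\ne l'$. For each $F\in\mathbb F$, the symmetric part of $WF$ is scalar and has trace zero. So $x^TWFx=0$ for all $x$. Since $\mathbb Fx=\mathbb R^r$ for $x\neq0$, we get $W=0$. The columns of the $Z_l$ thus form an orthonormal basis of $\mathbb R^d$, in which $\mathcal Z$ consists of all block columns over $\mathbb F$.

Finally, identify $\mathbb F$ with $\mathbb R^r$ by $F\mapsto Fx$ for a unit vector $x$. This orthogonal change of basis, made in every block, turns $\mathbb F$ into the algebra of left multiplications and $\mathcal L$ into $\mathcal F_{r,k}$. □

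## 6 Examples

The following examples show that the bounds are sharp and that the restrictions on size and rank in the classification statements are needed.

**Example 6.1** *The space $\mathcal F_{r,k}$ has dimension $km$. Its elements have rank at most $kr$, and their positive singular values have multiplicities divisible by $r$. So Theorem 3.3 is sharp for all $1\le k\le n$, and it is attained by spaces of rank $2k$ and $4k$ when the sizes allow. For $n\ge4$, the degenerate space $\mathcal F_{1,n-2}$ attains $\delta(m,n)$. For $n=2$, the space $\mathcal F_{2,1}$ attains $\delta(m,2)$, with one zero row appended if $m$ is odd.*

**Example 6.2** *For $x\in\mathbb H^q=\mathbb R^{4q}$, let $C(x)=[x,\,x\mathrm i,\,x\mathrm j]\in\mathcal M^{4q\times3}$. Then $C(x)^TC(x)=\|x\|^2I_3$. Deleting or appending a row changes this Gram matrix by a matrix of rank at most one, so a repeated singular value survives. Deleting a row is injective on this space, because $C(x)$ has rank three for $x\ne0$. We obtain the following degenerate spaces, all of dimension $\delta(m,3)$.*

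| $m$ | Matrices | Dimension |
|---|---|---|
| $4q-1$ | $C(x)$ with its last row deleted | $m+1$ |
| $4q$ | $C(x)$ | $m$ |
| $4q+1$ | $C(x)$ with an arbitrary row appended | $m+2$ |
| $4q+2$ | $C(x)$ with an arbitrary row and a zero row appended | $m+1$ |

**Example 6.3** *Let $m=6$ and $n=4$. Stack the left multiplication matrix of a quaternion $x$ on top of an arbitrary $2\times4$ matrix $R$. The Gram matrix $|x|^2I_4+R^TR$ has the eigenvalue $|x|^2$ at least twice. This degenerate space has full rank and dimension $12=\delta(6,4)$. So the second assertion of Theorem 4.3 does not extend to $n=4$.*

**Example 6.4** *The skew-symmetric matrices of order $m=2k+1$ have at most $k$ distinct positive singular values and form a space of dimension $km$. They have no common left or right null vector. Thus spaces of singular square matrices admit further cases of equality in Theorem 3.3. Proposition 5.1 applies to such spaces, but we have not classified them.*
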